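# A Short Convergence Proof for Projection-free Parallel Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates are attractive for embedded optimization because they preserve feasibility without projections. In this paper we give a short, self-contained proof of the convergence theorem of Di Cairano, Brand, and Bortoff for the Parallel Quadratic Programming (PQP) update. The cost is a convex quadratic that is bounded below on the non-negative cone, the initial point is positive, and the update satisfies the majorization and positive-diagonal conditions of that theorem. We show that the iterates converge to a minimizer along a path of finite length. The Hessian may be singular and the set of minimizers may be unbounded. The proof consists of a descent estimate, a comparison with the solutions of a linear system, and a telescoping sum. Under the same assumptions, it also covers the variant in which line searches are separated by PQP steps.

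**Index Terms**

quadratic programming, multiplicative updates, convergence analysis, model predictive control.

## I. Introduction

Linear model predictive control (MPC) requires the solution of a quadratic program at every sampling instant. The dual of this program has only non-negativity constraints, and Di Cairano, Brand, and Bortoff [1] proposed to solve it by the PQP update of Brand and Chen [2]. The dual Hessian is singular whenever the primal problem has more constraints than variables. A convergence proof must therefore allow for non-unique minimizers and unbounded level sets.

Several related updates have been analyzed. For non-negative data, PQP contains the image space reconstruction algorithm [3], whose convergence was proved by Eggermont [4]. Lee and Seung [5] obtained monotonicity of such updates from an auxiliary function. A different multiplicative rule for data of mixed signs is studied in [6], and a stabilized form of PQP for positive definite Hessians is considered in [7].

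The main theorem of [1], Theorem 1 there, states that the PQP costs converge to the optimum and the iterates to an optimal solution. Four lemmas on an auxiliary function show that the cost decreases, and convergence is then inferred from the absence of non-optimal fixed points in the open cone. This last inference is incomplete. Non-optimal fixed points do occur on the boundary (Remark 1), and a decreasing cost does not by itself make the iterates converge, or even stay bounded.

In this paper we prove the full statement by reversing the order of the argument. We first show that the iterates converge, without identifying their limit. Optimality is then immediate, because a positive component with negative gradient increases, and so cannot tend to zero. Two short computations replace the four lemmas of [1], and the remaining step needs only the pseudoinverse of a matrix.

The ingredients have clear precedents. Deducing finite length from a gradient inequality is the method of Łojasiewicz, in the discrete form of [8]. The splitting of the indices in Lemma 3 is adapted from the analysis of affine scaling by Tseng, Bomze, and Schachinger [9], which uses Hoffman's error bound. Chen and So [10] obtain scaled gradient inequalities of the same type from subanalytic geometry, and use them to prove convergence of bounded entropic gradient sequences. The final sign argument is standard, see for instance [11]. Our contribution is an elementary form of this scheme for PQP. It needs no error bound for inequalities, no subanalytic geometry, and no analysis of cluster points, and boundedness of the iterates comes out of the same sum that proves their convergence.

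Section II states the update and the assumptions. Section II-A contains the whole proof of the theorem, and Section II-B extends it to the line search of [1]. Conclusions are drawn in Section III.

*Notation:* The prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. The $i$th component of $z$ is $z_i$, and the $h$th iterate is $z_{(h)}$. Vector inequalities are componentwise, and $Q\succeq0$ means that $Q$ is positive semidefinite. For a matrix or vector $\Phi$, we set $\Phi^{\pm}=\max(\pm\Phi,0)$ entrywise. The letter $C$ denotes a positive constant that does not depend on $h$ and may change between occurrences.

## II. Parallel Quadratic Programming on the Non-negative Cone

Consider the problem

$$\min_{z\in\mathbb R^n,\ z\ge0}\ J(z)=\tfrac12 z'Hz+F'z+M, \tag{1}$$

where $H=H'\succeq0$ and $J$ is bounded below on $\{z\ge0\}$. This includes every non-negative least squares problem and, by weak duality, the dual of every feasible MPC problem in [1]. Given an entrywise non-negative matrix $\phi$, write the gradient as $g(z)=Hz+F=a(z)-b(z)$, where

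$$a(z)=(H^++\phi)z+F^+,\qquad b(z)=(H^-+\phi)z+F^-.$$

Starting from $z_{(0)}>0$, PQP updates all components simultaneously by

$$z_i\ \leftarrow\ \frac{b_i(z)}{a_i(z)}\,z_i . \tag{2}$$

A component that has become zero is kept at zero, which agrees with (2) whenever the quotient is defined.

*Assumption 1:* The number $\mu=\min_i\,[H+\phi]_{ii}$ is positive, and

$$v'Hv\le\sum_i\frac{a_i(z)}{z_i}\,v_i^2\qquad\text{for all } z>0,\ v\in\mathbb R^n. \tag{3}$$

These are the hypotheses of [1, Theorem 1]. Indeed, the auxiliary function of [1] is the Taylor expansion of $J$ at $z$ with $H$ replaced by $\mathrm{diag}(a_i(z)/z_i)$, and (3) says exactly that it upper-bounds $J$. By continuity, (3) also holds for $z\ge0$ if $v$ vanishes wherever $z$ does and the sum is restricted to $z_i>0$.

Since $a_i(z)\ge\mu z_i$, the update is well defined and preserves $z\ge0$. Its step $d=z_{(h+1)}-z_{(h)}$ at $z=z_{(h)}$ satisfies

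$$a_i(z)\,d_i=-z_i\,g_i(z)\qquad\text{for all } i. \tag{4}$$

A component becomes zero only when $b_i$ vanishes. In that case $b_i$ vanishes at all later iterates, because it is a sum of non-negative terms and zero components stay zero. Hence, at every iterate,

$$z_i=0\ \Longrightarrow\ b_i(z)=0\ \Longrightarrow\ g_i(z)\ge0. \tag{5}$$

*Remark 1:* Let $H=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, $F=-(3,3)'$, and $\phi=0$. The minimizer is $(1,1)'$, yet $(3/2,0)'$ is also a fixed point of (2). A convergence proof has to exclude such points as limits.

### A. Convergence of the PQP iteration

We establish three facts before the theorem:

1. the choice of $\phi$ made in [1] satisfies (3);
2. the decrease of the cost controls both the step and the residual $\sigma(z)=\sum_i z_i\,g_i(z)^2$;
3. the residual controls the distance of the cost from its limit.

The first rests on the inequality used in [5].

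**Lemma 1:** *Inequality (3) holds if $\phi$ is symmetric and $H^-+\phi\succeq0$. In particular, it holds if $\phi$ is diagonal with $\phi_{ii}\ge[H^-\mathbf 1]_i$ for all $i$.*

*Proof:* The matrix $A=H^++\phi$ is symmetric and entrywise non-negative, and $A-H=H^-+\phi\succeq0$. Thus

$$v'Hv\le v'Av\le\frac12\sum_{i,j}A_{ij}\Big(\frac{z_j}{z_i}v_i^2+\frac{z_i}{z_j}v_j^2\Big)=\sum_i\frac{[Az]_i}{z_i}v_i^2\le\sum_i\frac{a_i(z)}{z_i}v_i^2 .$$

For the diagonal choice, $H^-+\phi$ is symmetric and diagonally dominant with non-negative diagonal, hence positive semidefinite. ∎

From now on, $d_{(h)}=z_{(h+1)}-z_{(h)}$ and $\delta_h=J(z_{(h)})-J(z_{(h+1)})$.

**Lemma 2:** *Under Assumption 1, every PQP step satisfies*

$$\mu\|d_{(h)}\|^2\le2\delta_h,\qquad \sigma(z_{(h)})\le2\delta_h\max_i a_i(z_{(h)}). \tag{6}$$

*Proof:* Drop the index $h$. By (4),

$$s:=-g'd=\sum_{z_i>0}\frac{a_i}{z_i}\,d_i^2=\sum_{z_i>0}\frac{z_i\,g_i^2}{a_i}.$$

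By (3), $d'Hd\le s$, so $\delta=s-\frac12d'Hd\ge s/2$. The first sum, with $a_i/z_i\ge\mu$, gives the first inequality. The second sum gives the second. ∎

The next lemma concerns $J$ alone and does not involve the update.

**Lemma 3:** *Let $z_{(h)}\ge0$ be any sequence such that $J(z_{(h)})\to J_\infty\in\mathbb R$ and $\sigma(z_{(h)})>0$ for all $h$. Then*

$$|J(z_{(h)})-J_\infty|^{3/2}\le C\,\sigma(z_{(h)})\qquad\text{for all } h.$$

*Proof:* Let $r_h=\sigma(z_{(h)})^{1/3}$, and suppose that $|J(z_{(h)})-J_\infty|/r_h^2\to\infty$ along a subsequence. Then $r_h\to0$ along it. Passing to a further subsequence, we may assume that the set $S=\{i:[z_{(h)}]_i\le r_h\}$ does not depend on $h$. At $z=z_{(h)}$ we have $z_ig_i^2\le r_h^3$ for every $i$, and therefore

$$z_i\le r_h\ \text{ and }\ z_i|g_i|\le r_h^2\quad(i\in S),\qquad\qquad |g_i|\le r_h\quad(i\notin S). \tag{7}$$

Consider the linear equations

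$$y_i=0\quad(i\in S),\qquad\qquad g_i(y)=0\quad(i\notin S), \tag{8}$$

written as $Ly=c$, with no sign constraint on $y$. The cost takes the same value at any two solutions $y,\tilde y$, because

$$J(y)-J(\tilde y)=\tfrac12\big(g(y)+g(\tilde y)\big)'(y-\tilde y)$$

and each term of this inner product has a zero factor.

By (7), $Lz_{(h)}-c=O(r_h)\to0$. The range of $L$ is closed, so it contains $c$. With $L^\dagger$ the pseudoinverse, put $u=L^\dagger(Lz_{(h)}-c)$. Then $u=O(r_h)$ and $z_{(h)}-u$ solves (8). In particular $u_i=[z_{(h)}]_i$ for $i\in S$, so by (7) every term of $g(z_{(h)})'u$ is $O(r_h^2)$. Hence

$$J(z_{(h)}-u)=J(z_{(h)})-g(z_{(h)})'u+\tfrac12u'Hu=J(z_{(h)})+O(r_h^2).$$

The left-hand side does not depend on $h$, so letting $h\to\infty$ shows that it equals $J_\infty$. Thus $J(z_{(h)})-J_\infty=O(r_h^2)$ along the subsequence, a contradiction. ∎

**Theorem 1:** *Let $H\succeq0$, let $J$ be bounded below on $\{z\ge0\}$, and let $\phi$ be an entrywise non-negative matrix satisfying Assumption 1. For every $z_{(0)}>0$, the iterates of (2) satisfy $\sum_h\|z_{(h+1)}-z_{(h)}\|<\infty$ and converge to a minimizer $z^*$ of (1). The costs $J(z_{(h)})$ converge monotonically to the optimum $J^*$.*

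*Proof:* By Lemma 2 the costs are non-increasing, so they have a finite limit $J_\infty$. Put $e_h=J(z_{(h)})-J_\infty$, so that $\delta_h=e_h-e_{h+1}$.

*Convergence.* If $\sigma(z_{(h)})=0$ for some $h$, then by (4) the sequence is constant from that index on. Otherwise $\delta_h>0$ and $e_h>0$ for all $h$, by (6). Let

$$\ell_h=1+\|z_{(0)}\|+\sum_{j<h}\|d_{(j)}\|\ \ge\ 1+\|z_{(h)}\|.$$

Since $a$ is affine, $\max_i a_i(z_{(h)})\le C\ell_h$. Lemma 3 and (6) then give

$$e_h^{3/2}\le C\,\ell_h\,\delta_h. \tag{9}$$

Using (6), (9), and the concavity of $t^{1/4}$ in turn, we obtain

$$\|d_{(h)}\|\le C\,\frac{\delta_h}{\sqrt{\delta_h}}\le C\sqrt{\ell_h}\;\frac{e_h-e_{h+1}}{e_h^{3/4}}\le C\sqrt{\ell_h}\,\big(e_h^{1/4}-e_{h+1}^{1/4}\big). \tag{10}$$

Summing over $h<N$ and using $\ell_h\le\ell_N$ yields $\ell_N\le\ell_0+Ce_0^{1/4}\sqrt{\ell_N}$, with $C$ independent of $N$. Hence $\ell_N$ is bounded, the path has finite length, and $z_{(h)}$ converges to some $z^*\ge0$.

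*Optimality.* Taking the limit in (4) gives $z_i^*g_i(z^*)=0$ for all $i$. Suppose that $g_i(z^*)<0$ for some $i$. For all large $h$ we have $g_i(z_{(h)})<0$, so the $i$th component is positive by (5) and increasing by (4). Then $z_i^*>0$, which contradicts $z_i^*g_i(z^*)=0$. Thus $g(z^*)\ge0$, and for every $\xi\ge0$ convexity gives

$$J(\xi)\ge J(z^*)+g(z^*)'(\xi-z^*)=J(z^*)+g(z^*)'\xi\ge J(z^*).$$

So $z^*$ is a minimizer, and $J_\infty=J(z^*)=J^*$. ∎

*Remark 2:* The proof also gives a rate. Since $\ell_h$ is bounded, (9) and the convexity of $t^{-1/2}$ yield $e_{h+1}^{-1/2}-e_h^{-1/2}\ge\frac12e_h^{-3/2}\delta_h\ge1/C$, unless the sequence is eventually constant. Hence $J(z_{(h)})-J^*=O(1/h^2)$, with a constant that depends on the data and on $z_{(0)}$.

*Remark 3:* The linear rate mentioned in [1, Remark 3] is not part of the theorem, and it requires further hypotheses, as is known for non-negative data [12]. For instance, take $H$ and $\phi$ as in Remark 1 and $F=-(2,1)'$. Then $z^*=(1,0)'$, and the factor $1/(z_1+2z_2)$ that multiplies the second component tends to $1$.

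### B. Convergence with line search

The accelerated algorithm of [1] also takes steps $d=\alpha p$, where $p=g(z)^-$ and $\alpha=\|p\|^2/(p'Hp)$, with $\alpha=0$ if $p'Hp=0$. The preceding argument extends to it with small changes.

**Theorem 2:** *Under the assumptions of Theorem 1, let $z_{(0)}>0$ and let at least one PQP step separate any two line searches. Then the iterates converge to a minimizer of (1).*

*Proof:* Let $P$ be the support of a direction $p\neq0$ computed at an iterate $z$. Every nonzero $v\ge0$ supported in $P$ has $g(z)'v<0$. It follows that $v'Hv>0$, since otherwise $J(z+tv)\to-\infty$ as $t\to\infty$. By compactness, $\|v\|^2\le Cv'Hv$ for these $v$. There are finitely many sets $P$, so $\alpha$ is bounded over the whole run. A line search has $\delta_h=\alpha\|p\|^2/2$, and hence $\|d_{(h)}\|^2=2\alpha\delta_h\le C\delta_h$.

If (5) holds at $z$, a line search does not change the set of zero components, so (5) holds at every iterate. If $\sigma(z_{(h)})=0$, then $g(z_{(h)})\ge0$ by (5), and both kinds of step fix $z_{(h)}$. Otherwise (9) and (10) hold at all PQP steps.

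A line search at $h\ge1$ follows a PQP step. With $\Delta=e_{h-1}-e_{h+1}$, we thus have $e_{h-1}^{3/2}\le C\ell_h\Delta$ and $\|d_{(h)}\|^2\le C\Delta$. As in (10),

$$\|d_{(h)}\|\le C\sqrt{\ell_h}\,\big(e_{h-1}^{1/4}-e_{h+1}^{1/4}\big).$$

These bounds still telescope, so $\ell_N$ is bounded and the iterates converge. The optimality argument applies as before, since (4) holds infinitely often and neither kind of step decreases a component with negative gradient. ∎

## III. Conclusions

We have proved the PQP convergence theorem of [1] under its original hypotheses, including the case of singular Hessians and unbounded solution sets. A descent estimate and a comparison with one linear system show that the iterates have finite length, and a sign argument shows that their limit is optimal. The constant in Lemma 3 is obtained by contradiction, so the proof does not give a computable bound on the number of iterations. Such a bound would be useful for certifying embedded MPC controllers.
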